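# Wide Transformers Provably Need Logarithmic Depth to Learn Graph Connectivity, Whatever the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on graph connectivity appear to handle distances exponential in their depth, and no more. Proofs of this limit have required either a simplified architecture or an open conjecture in complexity theory. We prove it for trained wide Transformers, without any conjecture. The model has bidirectional softmax attention, feed-forward blocks, normalization and Gaussian initialization. All its weights are trained with population gradients, for example by AdamW, in the feature-learning limit of large width. The data, labels and curriculum are arbitrary, provided they do not depend on the names of the vertices. After polynomially many steps, an $L$-layer model on $n$ vertices cannot decide connectivity beyond distance $2^{O(L)}$ if its answers must tolerate inverse-polynomial numerical error. Hence $\Omega(\log n)$ layers are necessary, which matches a construction. In exact arithmetic with an inverse-polynomial margin, $\Omega(\sqrt{\log n})$ layers are necessary, and constant depth requires $n^{\Omega(\log n)}$ training steps.

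## 1 Introduction

When a Transformer fails to learn an algorithm, the cause may lie in the data or in the model. Ye et al. (2025) study both causes for graph connectivity. They prove that an $L$-layer Disentangled Transformer with nonnegative weights handles diameter $3^L$ and no more. They also find that training on graphs within this capacity steers the model from a degree heuristic to the correct algorithm. Their experiments show the same capacity in standard Transformers. Since better data helps so much, we ask how far it can go:

> ***Can any training data teach a shallow standard Transformer to decide connectivity at long range?***

Expressivity alone does not answer this question. With unlimited width and weights, a constant number of layers can memorize every graph on $n$ vertices. At polynomial size, the known lower bounds assume $\mathsf{TC}^0\ne\mathsf L$ or the one-cycle versus two-cycles conjecture.

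We prove instead a lower bound for the models that training reaches at large width. Our contributions are as follows.

**No choice of data takes an $L$-layer model beyond distance $2^{O(L)}$.** Let $B$ bound how far the weights move. For AdamW, $B$ is proportional to the sum of the learning rates. Suppose the trained model decides connectivity up to diameter $D$ and tolerates an error $\varepsilon$ after each sublayer. We prove (Theorem 4.2, Corollary 4.3)
$$L\cdot\log(nB/\varepsilon)=\Omega(\log n\cdot\log D).\tag{1}$$
For polynomial $B$ and $1/\varepsilon$, this gives $L=\Omega(\log D)$. The bound covers every curriculum and every supervision signal that is invariant under relabeling the vertices. The model fails on a disjoint union of paths, even if it was trained on that graph.

**The exponential law is tight.** Under the same hypotheses, $\lceil\log_2D\rceil$ layers suffice (Theorem 4.1). The optimal depth in this class of procedures is therefore $\Theta(\log D)$.

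**Shallow models need superpolynomial training.** At constant depth, deciding connectivity with an inverse-polynomial margin requires $B=n^{\Omega(\log n)}$, even in exact arithmetic.

**Symmetry of training replaces a circuit lower bound.** Individual neurons need not be symmetric, but at large width the Gram matrix of every layer is. We show that each layer can then read only low-degree functions of the graph from the preceding layer. Everything else acts as noise. A correlation bound against a *single neuron* can thus be applied afresh at every layer.

## 2 Related Work

Constant-depth, log-precision Transformers lie in $\mathsf{TC}^0$ (Merrill & Sabharwal, 2023), while logarithmic depth suffices for connectivity (Sanford et al., 2024; Merrill & Sabharwal, 2025). The matching lower bound of Sanford et al. assumes sublinear width and a conjecture on massively parallel computation. For adjacency-row inputs, the lower bound of Bechler-Speicher et al. (2026) assumes $\mathsf{TC}^0\neq\mathsf L$. Chen et al. (2024) prove unconditional multi-layer bounds, which rely on causal masking and small width. The $3^L$ theorem of Ye et al. (2025) is unconditional, but assumes nonnegative weights and no feed-forward blocks.

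Abbe et al. (2024) and Wang et al. (2025) prove that particular compositional distributions are hard to learn, and show that scratchpads or easy examples help. Our obstruction depends on depth and survives curricula and auxiliary labels. It also differs from the symmetry argument of Abbe & Boix-Adserà (2022), which needs the target to have a large orbit: relabeling fixes connectivity. Positive training results for graph tasks include those of Ma & Sojoudi (2026) and H. Yang et al. (2026).

It is known that training wide networks preserves the symmetries of the data (Hajjar & Chizat, 2022; Maass & Fontbona, 2024). The lower bound closest to ours is that of He & Rossman (2023) for symmetric formulas multiplying permutations, and we use essentially their group action. Arguments for symmetric circuits (see also Anderson & Dawar, 2017) use small size to force each gate to have a large stabilizer. Our networks have unbounded size, and their neurons may have trivial stabilizers. Our tools come from quasirandom groups (Gowers, 2008), multiparty communication (Babai et al., 1992; Gowers & Viola, 2019), and information-theoretic decoupling (Talagrand, 1996; Xu & Raginsky, 2017).

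## 3 Problem Setup

### 3.1 Graph Connectivity Task

Let $G$ be a graph on $[n]$, and let $A$ be its adjacency matrix with ones on the diagonal. Following Ye et al., the *diameter* of $G$ is the largest distance between two vertices in the same component. A model outputs scores $Z\in\mathbb R^{n\times n}$. It is *perfect* on $G$ if $Z(u,w)>0$ exactly when $u$ and $w$ are connected.

### 3.2 Transformer Architecture

We give $\mathbb R^d$ the normalized inner product $\langle x,y\rangle=d^{-1}\sum_jx_jy_j$, with norm $|x|$. Operator and Hilbert–Schmidt norms refer to these inner products. Thus $\|M\|_{\rm HS}^2=(N_1/N_2)\sum M_{ij}^2$ for $M:\mathbb R^{N_1}\to\mathbb R^{N_2}$.

**Definition 3.1 (Transformer).** The model has $L\ge1$ layers, width $N$, $H\le n$ heads of dimension $N/H$, and feed-forward width $4N$. Its activation $\sigma$ is 2-Lipschitz with $\sigma(0)=0$. Write $\hat x=x/\sqrt{\epsilon_{\rm LN}+|x|^2}$, where $\epsilon_{\rm LN}>0$ is a fixed constant. Token $u$ starts at $x(u)=p_u+\sum_wA_{uw}e_w$. Each layer has its own affine maps and applies two sublayers:
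$$x(u)\leftarrow x(u)+\mathsf{Out}\Big(\operatorname{concat}_h\sum_{u'}P_h(u,u')\,\mathsf{Val}_h\hat x(u')\Big),$$
$$x(u)\leftarrow x(u)+\mathsf{Down}\,\sigma(\mathsf{Up}\,\hat x(u)).$$
Here $P_h$ is the row-wise softmax of the logits $\langle\mathsf{Qry}_h\hat x(u),\mathsf{Key}_h\hat x(u')\rangle$. The output is $Z(u,w)=\langle o_w,x(u)\rangle$.

This is a pre-norm Transformer with gain-free RMS normalization, in the maximal-update (feature-learning) scaling of Yang & Hu (2021).

**Definition 3.2 (Stability).** An *$\varepsilon$-execution* may add any vector of norm at most $\varepsilon$ to each token after the embedding and after each sublayer. It may also change each score by at most $\varepsilon$. The model is *$\varepsilon$-stably perfect* on $G$ if every $\varepsilon$-execution is perfect on $G$.

### 3.3 Training Procedures

Fix $n,L,H$. A *procedure* produces random parameters for each width $N$ divisible by $H$. We write each affine map as
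$$x\mapsto\alpha Wx+\Delta x+b.$$
The initial matrices $W$ are independent, with i.i.d. $\mathcal N(0,1/N_1)$ entries, where $N_1$ is the input dimension. The constant $\alpha\in[0,1]$ accounts for weight decay. The learned parts may depend on all the initial matrices.

**Definition 3.3 (Admissible procedure).** A procedure is *admissible with budget* $B\ge1$ if the following hold as $N\to\infty$.

1. **Budget.** With probability tending to one, all $\|\Delta\|_{\rm HS}$, $|b|$, $|p_u|$, $|e_u|$ and $|o_u|$ are at most $B$.
2. **Symmetry.** The joint law of all $W,\Delta,b$ and $(p_u,e_u,o_u)_{u\in[n]}$ is unchanged when the index $u$ is permuted.
3. **Self-averaging.** Take any finite computation that starts from the vectors $b,p_u,e_u,o_u$ and fresh standard Gaussian vectors. It may use the matrices $W$ and $\Delta$, the map $\sigma$, concatenation, and linear combinations with constant coefficients. Then all inner products between its vectors converge in probability to constants.

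Ordinary training has these properties. Initialize $p_u,e_u,o_u$ as standard Gaussian vectors and the biases at zero. At step $t$, use the population loss $\mathbb E_{G\sim\mathcal D_t}\,\ell_t(Z(G),G)$, where $\ell_t$ has a Lipschitz gradient. Both $\mathcal D_t$ and $\ell_t$ must be invariant under relabeling, and are otherwise arbitrary. Update a matrix entry $w$ with gradient history $g_0,\dots,g_t$ by
$$w\leftarrow(1-\gamma_t)w-\frac{\eta_t}{N_1}\,U_t(Ng_0,\dots,Ng_t),\qquad\gamma_t\in[0,1],\ \eta_t\ge0.$$
Vector entries use the same rule without the factor $1/N_1$. Each $U_t$ is Lipschitz and bounded by a constant $C_U$. This includes clipped gradient descent and AdamW with $\beta_1^2<\beta_2$. The schedule may depend on $n$ but not on $N$.

**Proposition 3.4.** *If $\sigma'$ is Lipschitz, as for GeLU, this procedure is admissible with budget $B=2+C_U\sum_t\eta_t$.*

The proof is in Appendix A. With bounded learning rates, $B$ is at most linear in the number of steps.

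## 4 Theory

### 4.1 Expressivity

We first check that admissible procedures can solve the task at logarithmic depth.

**Theorem 4.1 (Expressivity).** *Let $n$ be large, $2\le D<n$, $H=1$ and $\sigma=\mathrm{GeLU}$. There is an admissible procedure with $L=\lceil\log_2D\rceil$ and $B=n^{O(1)}$ whose model, with probability tending to one, is $n^{-10}$-stably perfect on every graph of diameter at most $D$.*

*Sketch of proof.* We use repeated squaring. Attention averages the rows of the vertices already reached, and the feed-forward block rounds the result to zero or one. Appendix B implements this with symmetric, explicitly chosen weights. ∎

### 4.2 Capacity of Trained Transformers

**Theorem 4.2 (Capacity).** *There is a constant $C$, depending only on $\epsilon_{\rm LN}$, such that the following holds. Consider an admissible procedure with budget $B$. Let $0<\varepsilon\le1$ and $\lambda=\log_n(nB/\varepsilon)$, and let $D$ be an integer with*
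$$2^{C\lambda L}\le D\le\sqrt n-1.$$
*Then there is a graph, made of disjoint paths of length $D$ and isolated vertices, with a connected pair $(u,w)$ and a disconnected pair $(u,w')$, such that*
$$\lim_{N\to\infty}\Pr\big[\text{some $\varepsilon$-execution has }Z(u,w)=Z(u,w')\big]=1.$$

*Sketch of proof.* The full proof is in Appendix C. We arrange the vertices in $D+1$ levels, each a copy of $\Gamma=\mathrm{SL}_3(\mathbb F_q)$. Consecutive levels are joined by matchings $g_1,\dots,g_D\in\Gamma$. Connectivity between the end levels is determined by the product $g_1\cdots g_D$. Each level can be relabeled separately by $\Gamma$.

We call a function *$r$-local* if it is a sum of terms that each involve at most $r$ matchings and the labels of $k=O(\lambda)$ levels. We build an $\varepsilon$-execution in which every hidden state is a local part plus orthogonal noise. The noise may be large, but it has tiny variance in every single direction.

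*Learned updates cannot read the noise,* because they have bounded Hilbert–Schmidt norm. Keeping only their low-degree outputs also limits the information that the hidden states carry about the initial matrices. Up to a further bounded correction, those matrices then behave like fresh Gaussian matrices.

*Attention triples $r$.* The logits involve at most $2r$ matchings at a time, and the values involve at most $r$.

*A feed-forward block multiplies $r$ by $2^{O(k)}$.* One neuron with a local input has negligible correlation with a long product of matchings. This controls the terms involving at most $k$ levels. The other terms lie in representations of very large dimension, so symmetry spreads them over many directions and they become noise.

After $L$ layers we have $r=2^{O(\lambda L)}<D$, so the scores cannot depend on $g_1\cdots g_D$. ∎

### 4.3 Depth Versus Training Time

A model has *margin* $\mu\in(0,1]$ on $G$ if, in exact arithmetic, connected pairs score at least $\mu$ and all other pairs score at most $-\mu$.

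**Corollary 4.3.** *Let $2\le D<n$, and consider an admissible procedure with budget $B$. Suppose one of the following holds on all graphs of diameter at most $D$, with probability not tending to zero.*

1. *If the model is $\varepsilon$-stably perfect, then (1) holds.*
2. *If the model has margin $\mu$, then $L^2\log(nB)+L\log(1/\mu)=\Omega(\log n\cdot\log D)$.*

*Proof.* For part 1, apply Theorem 4.2 with $\min\{D,\lfloor\sqrt n\rfloor-1\}$ in place of $D$. The claim is trivial for bounded $n$.

For part 2, normalization is Lipschitz and has outputs of norm at most one. So, with probability tending to one, each sublayer and the readout are $(nB)^{O(1)}$-Lipschitz in the largest token norm. Margin $\mu$ then implies stability with $\varepsilon=\mu(nB)^{-O(L)}$, and part 1 applies. ∎

Taking $D=n-1$ gives the three bounds in the abstract.

## 5 Discussion and Conclusion

Data can decide whether a Transformer uses its capacity, as Ye et al. show. We have shown that, at large width and with polynomial training, no relabeling-invariant data lifts the capacity of a stable model above $2^{O(L)}$. This would remain true even if connectivity had small constant-depth threshold circuits, because such training would not find them.

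The result has four main limits.

- Width tends to infinity with $n$ and the training schedule fixed, and gradients are population gradients. Narrow models and small batches can break the symmetry we use.
- We do not treat trainable normalization gains, weights shared across layers, or generated chains of thought.
- We do not determine the base of the exponential. In exact arithmetic, a gap remains between $\sqrt{\log n}$ and $\log n$.
- Theorem 4.1 shows tightness among admissible procedures. It does not show that AdamW finds the construction.

## References

- Abbe, E., Bengio, S., Lotfi, A., Sandon, C., Saremi, O. How far can Transformers reason? The globality barrier and inductive scratchpad. NeurIPS, 2024.
- Abbe, E., Boix-Adserà, E. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.
- Anderson, M., Dawar, A. On symmetric circuits and fixed-point logics. *Theory Comput. Syst.*, 2017.
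- Babai, L., Nisan, N., Szegedy, M. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 1992.
- Bechler-Speicher, M., Yehudai, G., Harari, G., Sanford, C., Globerson, A., Bruna, J. Lost in tokenization: fundamental trade-offs in graph tokenization for Transformers. arXiv:2605.22471, 2026.
- Ben-Or, M., Cleve, R. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 1992.
- Chen, L., Peng, B., Wu, H. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- Gowers, W. T. Quasirandom groups. *Combin. Probab. Comput.*, 2008.
- Gowers, W. T., Viola, E. Interleaved group products. *SIAM J. Comput.*, 2019.
- Hajjar, K., Chizat, L. On the symmetries in the dynamics of wide two-layer neural networks. arXiv:2211.08771, 2022.
- He, W., Rossman, B. Symmetric formulas for products of permutations. ITCS, 2023.
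- Kilian, J. Founding cryptography on oblivious transfer. STOC, 1988.
- Landazuri, V., Seitz, G. On the minimal degrees of projective representations of the finite Chevalley groups. *J. Algebra*, 1974.
- Ma, X., Sojoudi, S. Transformers provably learn graph search: training dynamics and the exponential power of depth. arXiv:2611.13594, 2026.
- Maass, J., Fontbona, J. Symmetries in overparametrized neural networks: a mean-field view. arXiv:2405.19995, 2024.
- Merrill, W., Sabharwal, A. The parallelism tradeoff: limitations of log-precision Transformers. *TACL*, 2023.
- Merrill, W., Sabharwal, A. A little depth goes a long way: the expressive power of log-depth Transformers. NeurIPS, 2025.
- Sanford, C., Hsu, D., Telgarsky, M. Transformers, parallel computation, and logarithmic depth. ICML, 2024.
- Talagrand, M. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- Wang, Z., Nichani, E., Bietti, A., Damian, A., Hsu, D., Lee, J. D., Wu, D. Learning compositional functions with Transformers from easy-to-hard data. arXiv:2505.23683, 2025.
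- Xu, A., Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
- Yang, G., Hu, E. J. Tensor Programs IV: feature learning in infinite-width neural networks. ICML, 2021.
- Yang, G., Littwin, E. Tensor Programs IVb: adaptive optimization in the infinite-width limit. arXiv:2308.01814, 2023.
- Yang, H., Huang, J., Wang, Z., Mirzasoleiman, B. Learning to extrapolate in depth with looped Transformers. arXiv:2610.14456, 2026.
- Ye, Q., Fu, D., Jia, R., Sharan, V. Transformers provably learn algorithmic solutions for graph connectivity, but only with the right data. arXiv:2510.19753, 2025.

# Appendix

## A Details for Training Procedures

We use the Master Theorem of Yang & Littwin (2023, Theorem 2.6.10). It concerns a fixed finite program that starts from independent $m\times m$ matrices with i.i.d. $\mathcal N(0,1/m)$ entries and standard Gaussian vectors. The program may:

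- multiply a vector by one of these matrices or its transpose;
- average the coordinates of a vector;
- form $y_i=m^{-1}\sum_j\psi(\mathbf x_i;\mathbf x_j;\mathbf c)$, where $\mathbf x$ lists earlier vectors, $\mathbf c$ lists earlier scalars, and $\psi$ is pseudo-Lipschitz (its local Lipschitz constant grows at most polynomially).

The theorem states that every scalar in the program converges almost surely to a constant as $m\to\infty$.

*Proof of Proposition 3.4.* Take $\alpha=\prod_t(1-\gamma_t)$. Each entry of $\Delta$ is at most $C_U\sum_t\eta_t/N_1$ in absolute value, so $\|\Delta\|_{\rm HS}\le C_U\sum_t\eta_t$. The vector updates obey the same bound, and the initial vectors have norm at most $1+o(1)$. This gives the budget.

Permuting the triples $(p_u,e_u,o_u)$ leaves every population loss unchanged. Permuting them at initialization therefore permutes their trained values and leaves the other parameters unchanged. The initial law is invariant, which gives symmetry.

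Finally, split all vectors and matrices into blocks of size $m=N/H$. There are finitely many graphs on $[n]$, so the forward and backward passes of all steps form a program as above. Each scaled matrix gradient is a finite sum of outer products of program vectors, so multiplication by $\Delta$ uses the third instruction. Appending any computation from Definition 3.3 gives another program, and the Master Theorem gives self-averaging. ∎

## B Details for Expressivity

*Proof of Theorem 4.1.* Set every $\alpha=0$, and let $\beta=n^{10}=1/\varepsilon$. Draw independent standard Gaussian vectors $a_0,a_u,e_u\in\mathbb R^N$ for $u\in[n]$. They are orthonormal up to errors that vanish as $N\to\infty$, which we omit. Put $p_u=\beta a_0+a_u$ and $o_w=e_w-a_0/(2\beta)$. Write $X(u,w)=\langle e_w,x(u)\rangle$.

All sublayers write only to the span of the $e_w$. Outside this span, $x(u)$ therefore stays within $(2L+1)\varepsilon$ of $p_u$. We maintain that after $\ell$ layers
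$$X(u,w)=\mathbf 1[\operatorname{dist}(u,w)\le2^\ell]+O(1/\beta),$$
with a constant independent of $\ell$. While $X=O(1)$, we have $\beta\hat x=(1+O(n/\beta^2))x$. A factor $\beta$ in the weights thus undoes normalization.

*Attention.* Take $\mathsf{Qry}=n\beta\sum_wa_w\langle e_w,\cdot\rangle$, $\mathsf{Key}=\beta\sum_wa_w\langle a_w,\cdot\rangle$, $\mathsf{Out}=\sum_we_w\langle e_w,\cdot\rangle$ and $\mathsf{Val}=\beta\,\mathsf{Out}$. The logits are $n\mathbf 1[\operatorname{dist}\le2^\ell]+O(1/n)$. Each vertex within distance $2^\ell$ gets weight at least $1/(2n)$, and every other vertex gets weight $O(e^{-n})$. Afterwards $X(u,w)\in[1/(3n),3]$ if $\operatorname{dist}(u,w)\le2^{\ell+1}$, and $X(u,w)=O(1/\beta)$ otherwise.

*Feed-forward block.* For each $w$, add to $X=X(u,w)$ the quantity
$$(9nX-1)_+-(9nX-2)_+-X_++(-X)_+.$$
Each $s_+$ is computed as $\sigma(\beta s)/\beta$, with error at most $1/\beta$. The old value cancels, which restores the invariant.

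It remains to realize these $4n$ scalar neurons symmetrically. Draw $t_1,\dots,t_{4n}\in\mathbb R^{4N}$ with i.i.d. uniform coordinates in $[0,1]$, obtained from Gaussians through their distribution function. Coordinatewise, let $d_j=t_j-\max_{j'\ne j}t_{j'}$. Let $\chi_j$ and $\chi_j'$ be $n^3d_j$ and $n^3d_j-1$, clipped to $[0,1]$.

Wherever $\chi'_j>0$, we have $\chi_j=1$ and all other $\chi_{j'}=0$. The coordinates of $\chi'_j$ have mean $\bar\chi\ge(1-2n^{-3})^{4n}/(4n)\ge1/(8n)$. Hence, for any scalars $s_j$,
$$\Big\langle\chi'_j/\bar\chi,\ \sigma\Big(\sum_{j'}s_{j'}\chi_{j'}\Big)\Big\rangle=(1+o(1))\,\sigma(s_j).$$
This defines $\mathsf{Up}$ and $\mathsf{Down}$.

The final scores are $\pm\frac12+O(1/\beta)$, with the correct signs. Every matrix is a sum of $O(n)$ rank-one terms of polynomial norm, and the construction is symmetric in the vertices. Self-averaging follows from the Master Theorem. ∎

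## C Details for Capacity

### C.1 Parameters and Hard Instances

We write $\mathsf{poly}$ for a quantity at most $(nB/\varepsilon)^{O(1)}=n^{O(\lambda)}$. We fix the following parameters, in this order:

1. an accuracy $\delta=1/\mathsf{poly}$;
2. a positive integer $k_0=O(\lambda)$;
3. a threshold $\tau_*=1/\mathsf{poly}$;
4. an integer $k=O(\lambda)$ with $k\ge k_0$.

We call $\tau\le\tau_*$ *negligible*. The threshold is chosen so that the finitely many inequalities $\mathsf{poly}\cdot\tau\le\delta$ below hold for negligible $\tau$. No bound written $\mathsf{poly}$ below depends on $\tau_*$ or $k$. The bounds on activation norms and on error amplification do not depend on $\delta$ or $k_0$ either.

The constant $C$ is chosen last. The hypothesis of Theorem 4.2 then ensures that $n$ is large and that $\lambda,L\le\log_2n$.

Choose a prime $q\in[n^{1/16}/2,n^{1/16}]$, and let $\Gamma=\mathrm{SL}_3(\mathbb F_q)$. Then $(D+1)|\Gamma|\le n$ and $k+2\le\sqrt q$. Every nontrivial irreducible complex representation of $\Gamma$ has dimension at least $Q:=(q-1)/2\ge n^{1/20}$ (Landazuri & Seitz, 1974).

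Identify $(D+1)|\Gamma|$ of the vertices with pairs $(i,y)$, where $i\in\{0,\dots,D\}$ is the *level* and $y\in\Gamma$. For $g\in\Gamma^D$, the graph $G_g$ joins $(i-1,y)$ to $(i,yg_i)$ and leaves the remaining vertices isolated. The group $\mathfrak G=\Gamma^{D+1}$ relabels these graphs by
$$(i,y)\mapsto(i,ya_i),\qquad g_e\mapsto a_{e-1}^{-1}g_ea_e.$$
It acts on the set $\mathcal I=[n]\times\Gamma^D$ of (token, graph) pairs. There is one orbit $O$ for each level and one for each isolated vertex. We write $\mathbb E_O$ for the uniform average on $O$.

Let $\mathsf S_i$ average a function on $\mathcal I$ over the $i$-th factor of $\mathfrak G$. Let $\mathsf T_e$ average it over $g_e$. These are commuting orthogonal projections on each $L^2(O)$, and they commute with $\mathfrak G$. For $\mathsf T_e$, this holds because $\mathfrak G$ acts separately on the token and on each coordinate of $g$.

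So $L^2(O)=\bigoplus_{S,T}\mathcal V_{S,T}$, where $\mathcal V_{S,T}$ consists of the functions killed by $\mathsf S_i$ for $i\in S$ and by $\mathsf T_e$ for $e\in T$, and fixed by the other projections. We call $|S|$ the *site degree* and $|T|$ the *edge degree*. Edge degree at most $r$ means that, for each token, the function is a sum of functions of at most $r$ coordinates of $g$.

A scalar or vector function is **$r$-local** if all its components have site degree at most $k$ and edge degree at most $r$.

**Lemma C.1 (Degrees).**

(a) *On an orbit, the functions of site degree at most $j$ form a space of dimension at most $n^j$. They satisfy $\|f\|_\infty\le n^{j/2}\|f\|_2$.*

(b) *Regard index $e$ as lying between levels $e-1$ and $e$. Cut $\{1,\dots,D\}$ at the levels in $S$ and at the level of the orbit, if it has one. This gives at most $|S|+2$ segments. A nonzero $f\in\mathcal V_{S,T}$ depends on each segment only through the product of its $g_e$, and $T$ is a union of segments.*

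(c) *Let $s(u,u',g)$ be $\mathfrak G$-invariant. Then $\|s\|_\infty\le n\|s\|_2$ under the uniform measure. If $u$ or $u'$ is isolated, $s$ does not depend on $g$. On levels $i\le j$, in either order, with tokens $(i,y)$ and $(j,y')$, it is a function of $yg_{i+1}\cdots g_jy'^{-1}$. This function is constant if $s$ has edge degree less than $j-i$.*

*Proof.* (a) The functions fixed by all $\mathsf S_i$ with $i\notin S$ form a space of dimension at most $|\Gamma|^{|S|}$. Summing over $|S|=\min\{j,D+1\}$ gives the dimension bound. For an invariant subspace on a transitive set, the sum of the squares of an orthonormal basis is constant and equals the dimension. Cauchy–Schwarz gives the sup bound.

(b) The function is invariant under the factors of $\mathfrak G$ interior to a segment. These act transitively on the tuples with a given product. Hence $\mathsf T_ef$ is the same for all $e$ in the segment.

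(c) For each fixed $g$, the $n^2$ token pairs meet every orbit of triples. This gives the norm bound. Relabeling so that $g=(1,\dots,1)$ and $y=1$ gives the stated form of $s$. A mean-zero function of $yg_{i+1}\cdots g_jy'^{-1}$ is killed by each of $\mathsf T_{i+1},\dots,\mathsf T_j$, which gives the last claim. ∎

### C.2 One Neuron Cannot Follow a Long Path

The next lemma is a mixing statement of the kind studied by Gowers & Viola (2019). Our proof combines the constructions of Ben-Or & Cleve (1992) and Kilian (1988) with the argument of Babai et al. (1992).

**Lemma C.2 (Mixing).** *Let $\kappa\le\sqrt q$ and $t$ be positive integers. There is $m=O(t\kappa^22^\kappa)$ with the following property. Let $\Phi:\Gamma^m\to\mathbb C$ be a product of functions of modulus at most one, each depending on at most $\kappa$ coordinates. Then any two values of $v(\gamma)=\mathbb E[\Phi(h)\mid h_1\cdots h_m=\gamma]$ differ by $O(q^{-t})$.*

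*Proof.* Let $X_{ij}(s)$ be the elementary matrix with off-diagonal entry $s$ at $(i,j)$. By Gaussian elimination, every element of $\Gamma$ is a product of $O(1)$ such matrices. By symmetry of the indices, it suffices to fix $\gamma$ and compare the values $v_s=v(\gamma X_{13}(s))$.

Let $M=(t+1)2^{\kappa+2}$. For uniform $z\in\mathbb F_q^{M\times(\kappa+1)}$, put $p(z)=\sum_a\prod_bz_{ab}$. Apply the commutator identity $[X_{ij}(s),X_{jl}(s')]=X_{il}(ss')$, for distinct $i,j,l$, along a balanced binary tree. This writes $\gamma X_{13}(p(z))$ as a word $w_1\cdots w_m$ in which each letter depends on at most one entry of $z$. After padding, its length is $m=1+4M(\kappa+1)^2$.

Replace $w_e$ by $c_{e-1}^{-1}w_ec_e$, where $c_0=c_m=1$ and the other $c_e$ are uniform. The new tuple is uniform among those with the same product. Thus $v_{p(z)}=\mathbb E_c\Phi_c(z)$. Each $\Phi_c$ is a product of $\kappa+1$ functions of modulus at most one, the $b$-th of which ignores column $b$ of $z$.

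For a nontrivial additive character $\chi$, applying Cauchy–Schwarz once per column gives
$$\big|\mathbb E_z\Phi_c(z)\chi(p(z))\big|^{2^{\kappa+1}}\le\mathbb E_{z,z'}\chi\Big(\sum_a\prod_b(z_{ab}-z'_{ab})\Big)\le(\kappa/q)^M\le q^{-M/2}.$$
Let $\pi_s=\Pr[p(z)=s]$. We have shown that $|\sum_sv_s\pi_s\chi(s)|\le q^{-t-1}$. By Fourier inversion, $v_s\pi_s$ is within $q^{-t-1}$ of a constant. The case $\Phi=1$ gives $|\pi_s-1/q|\le q^{-t-1}$. Hence $|v_s-v_0|\le4q^{-t}$. ∎

**Lemma C.3 (One neuron).** *There is an integer $C_k=2^{O(k)}$ such that the following holds for every integer $r\ge1$. Let $f$ be a real $r$-local function on an orbit, and let $\psi$ be 2-Lipschitz. Then the part of $\psi(f)$ with site degree at most $k$ and edge degree above $C_kr$ has norm at most $n^{-k}\|f\|_2$.*

*Proof.* By rescaling $f$ and $\psi$, assume $\|f\|_2=1$. Then $|f|\le a:=n^{k/2}$. Extend $\psi$ from $[-a,a]$ by reflection to a $4a$-periodic function. By Parseval's identity for its derivative and Cauchy–Schwarz, its nonconstant Fourier coefficients have absolute sum $O(a)$. Constants have edge degree zero, so it suffices to study $\Phi=e^{\mathrm i\vartheta f}$ for real $\vartheta$.

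Take $m$ from Lemma C.2 with $\kappa=k+2$ and $t=60k$, and set $C_k=(k+2)m$. Fix a nonzero $\mathcal V_{S,T}$ with $|S|\le k$ and $|T|>C_kr$. By Lemma C.1(b), $T$ contains a segment $I$ with more than $mr$ indices. Choose $m$ indices of $I$ spaced $r$ apart, and call them *switches*.

Each component of $f$ depends on at most $k+2$ intervals of at most $r$ indices each. It therefore depends on at most $k+2$ switches. Fix the token and all $g_e$ other than the switches, and absorb the fixed factors of $\prod_{e\in I}g_e$ into the switches. By Lemma C.2, the conditional mean of $\Phi$ given this product varies by $O(q^{-t})$.

With these variables fixed, a function in $\mathcal V_{S,T}$ is a mean-zero function of the same product. So the projection of $\Phi$ onto $\mathcal V_{S,T}$ has norm $O(q^{-t})$. There are at most $n^k$ such nonzero spaces. The part of $\psi(f)$ in question thus has norm $O(a\,n^{k/2}q^{-60k})=O(n^{-2k})$, which is at most $n^{-k}$. ∎

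### C.3 Local Parts and Noise

A *field* is a map $x$ from $\mathcal I$ to a real Hilbert space. Its *kernel* is its Gram matrix. A field is *invariant* if its kernel is $\mathfrak G$-invariant. Two fields are *orthogonal* if their spans are. Define
$$\|x\|=\max_O\big(\mathbb E_O|x|^2\big)^{1/2},$$
$$\nu(x)=\max_O\sup_{|w|=1}\big(\mathbb E_O\langle w,x\rangle^2\big)^{1/2}=\max_O\sup_{\mathbb E_Ot^2=1}\big|\mathbb E_O[tx]\big|.$$
On each orbit, their squares are the trace and the top eigenvalue of the kernel as an operator on $L^2(O)$. The seminorm $\nu$ does not increase under orthogonal projections of the Hilbert space or of $L^2(O)$. By the singular value decomposition,
$$\|Mx\|\le\|M\|_{\rm HS}\,\nu(x).\tag{2}$$

**Lemma C.4 (High degree is noise).** *Split an invariant field by site degree as $x=x_{\le j}+x_{>j}$. The two parts are orthogonal, and $\nu(x_{>j})\le Q^{-j/2}\|x\|$.*

*Proof.* The kernel commutes with $\mathfrak G$, hence with the site-degree projections. This gives orthogonality.

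On an orbit, take an eigenspace of the kernel of $x_{>j}$ with nonzero eigenvalue. Its complexification contains an irreducible representation of $\mathfrak G$, which is a tensor product of irreducible representations of $\Gamma$. On it, $\mathsf S_i$ vanishes exactly when the $i$-th factor is nontrivial. So more than $j$ factors are nontrivial, and the eigenvalue has multiplicity at least $Q^j$. The trace is at most $\|x\|^2$. ∎

**Definition C.5.** A field is **$(r,\tau)$-tame** if, in a possibly larger Hilbert space, it equals $Y+\Xi$, where $Y$ is $r$-local, $\nu(\Xi)\le\tau$, and $Y$ and $\Xi$ are orthogonal.

Equivalently, its kernel is the sum of the kernels of such a $Y$ and such a $\Xi$. Tameness therefore depends only on the kernel. By compactness, it is preserved under limits of kernels.

The *symmetrization* of $x$ is the invariant field $\iota\mapsto(x(\iota a))_{a\in\mathfrak G}$, with inner products averaged over $a$. This linear operation averages the kernel over $\mathfrak G$. It preserves degrees, orthogonality and $\|\cdot\|$, and it does not increase $\nu$. In particular, for an invariant tame field we may and do take $Y$ and $\Xi$ invariant.

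### C.4 The Surrogate Execution

Run the trained model on all graphs $G_g$ at once, so that each activation is a random field. We modify this computation in four ways.

1. **Normalization.** Multiply $x(\iota)$ by the limit of $(\epsilon_{\rm LN}+|x(\iota)|^2)^{-1/2}$ as $N\to\infty$.
2. **Logits.** Replace each head's logits by a deterministic invariant function.
3. **Injection.** In $\mathsf{Val}_h$, $\mathsf{Out}$, $\mathsf{Up}$ and $\mathsf{Down}$, replace $\Delta x+b$ by
$$\theta=\Pi_0(\Delta x+b)+\delta n^{-k_0/2}\zeta.$$
Here $\Pi_0$ projects onto the functions of site degree at most $k_0$ and edge degree at most $r$, where $r$ is the tameness parameter of the input $x$. The coordinates of $\zeta$ are fresh standard Gaussian elements of this function space, for the inner product $\sum_O\mathbb E_O$. The embedding is treated like $\Delta x+b$, with $r=1$.
4. **Rounding.** Replace a field $x$ by $cx+\xi$. Here $c$ is a deterministic $\mathcal I\times\mathcal I$ matrix commuting with $\mathfrak G$. The field $\xi$ has fresh i.i.d. centered Gaussian coordinates with an invariant covariance.

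The input of each affine map is either normalized or computed from a normalized field within one sublayer. Its norm is therefore at most $\mathsf{poly}$, with probability tending to one. We scale the first term of each injection down whenever its norm exceeds a suitable bound $\mathsf{poly}$. The probability that this happens tends to zero.

By self-averaging, the kernel of every surrogate field converges in probability. A field with the limiting kernel is called its *limit*. All steps commute with $\mathfrak G$, and all the added noise has invariant law. By the symmetry of the procedure, all limits are therefore invariant, including those of the logits and scores.

The *cost* of a modification is the limit of the largest change it makes at any index. For a field, invariance shows that this is the $\|\cdot\|$-norm of the limiting change.

We will often pass to *exact versions*. If the kernel $K_N$ of a finite family tends to $K$, then changing the family by $o(1)$ makes its kernel exactly $K$. To do so, write the family as $JK_N^{1/2}$ with $J$ an isometry, and use $JK^{1/2}$. So if $x$ has a tame limit and $N$ is large, then
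$$x=Y+\Xi+o(1)\quad\text{in probability},$$
where $Y$ and $\Xi$ are orthogonal, are measurable functions of $x$, and have exactly the kernels of Definition C.5.

**Lemma C.6 (Cost of injection).** *If the limit of $x$ is $(r,\tau)$-tame with $\tau$ negligible, the injection costs at most $2\delta$. The embedding injection costs at most $\delta$, and its output is $1$-local.*

*Proof.* In the limit, the part of $x$ with site degree at most $k_0$ and edge degree above $r$ is a projection of $\Xi$. Also $\Pi_0b=b$. By (2) and Lemma C.4, applying $\Pi_0$ costs at most $B(Q^{-k_0/2}\|x\|+\tau)$. We choose $k_0$ so that this is at most $\delta$. The added noise costs at most $\delta$ by Lemma C.1(a).

The embedding of $(i,y)$ is a sum of vectors attached to $(i,y)$, $(i-1,yg_i^{-1})$ and $(i+1,yg_{i+1})$, where these exist. Each summand has both degrees at most one, so $\Pi_0$ fixes it. Isolated vertices have constant embeddings. ∎

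**Lemma C.7 (Rounding).** *Let $x$ be a surrogate field. Suppose that the kernels of some fields $x_j$ converge to the limit kernel of $x$, and that each $x_j$ is within $\delta'+o(1)$ of an $(r,\tau)$-tame field $x_j'$. Then a rounding of cost at most $\delta'$ makes the limit of $x$ $(r,\tau)$-tame.*

*Proof.* Symmetrize each pair $(x_j,x_j')$, and pass to a subsequence along which the joint kernels converge. This gives fields $x_*,x_*'$ with an invariant joint kernel. The first is a limit of $x$, the second is tame, and $\|x_*-x_*'\|\le\delta'$.

The projection of $x_*'$ onto the span of $x_*$ is $cx_*$, where $c$ is the cross-kernel times the pseudoinverse of the kernel of $x_*$. This $c$ commutes with $\mathfrak G$. Let the covariance of $\xi$ be the kernel of $x'_*-cx_*$. Then the joint kernel of $(x,cx+\xi)$ converges to that of $(x_*,x_*')$. ∎

The trained parameters depend on the initial matrices in a complicated way. The injections limit this dependence.

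Fix an initial matrix $W$. Let $\mathcal F$ consist of the other initial matrices, the rounding noise used so far, and the injections so far, including the one that accompanies $W$. Each initial matrix is used in only one step. So every surrogate field computed before that step is a function of $\mathcal F$. For queries and keys, we let $W$ be the two initial matrices of a head, stacked.

**Lemma C.8 (Decoupling).** *There is $\rho=\mathsf{poly}$ with the following property. Let $\Pi$ be an $\mathcal F$-measurable orthogonal projection of the domain of $W$. On an extended probability space, there is a matrix $W'$ that has the law of $W$, is independent of $(\mathcal F,W\Pi)$, and satisfies*
$$\mathbb E\,\|(W-W')(I-\Pi)\|_{\rm HS}^2\le\rho^2/2.$$

*Proof.* Let $\Omega$ collect all initial and trained parameters and all rounding noise. Given $\Omega$ and the earlier injections, an injection is a Gaussian vector whose mean has norm at most $\mathsf{poly}$. Its KL divergence from the centered Gaussian is at most $4N\cdot n\cdot\mathsf{poly}\cdot n^{k_0}/(2\delta^2)$.

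There are $O(HL)$ injections. By the chain rule, their mutual information with $\Omega$ is at most $NR$, for some $R=\mathsf{poly}$. The matrix $W$ is independent of the other initial matrices and of the rounding noise. Hence $I(W;\mathcal F)\le NR$.

For a fixed projection, the two blocks $W\Pi$ and $W(I-\Pi)$ are independent under the Gaussian law. By the chain rule again, the law of $W(I-\Pi)$ given $(\mathcal F,W\Pi)$ has expected KL divergence at most $NR$ from the corresponding Gaussian block.

Talagrand's inequality (1996) states that a law $\mu$ can be coupled with $\mathcal N(0,s^2I)$ at expected squared Euclidean distance at most $2s^2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,s^2I))$. Apply it conditionally, with $s^2=1/N_1$, to define $W'(I-\Pi)$. Draw $W'\Pi$ afresh. The conditional law of $W'$ is then always the Gaussian law, which gives independence. If $N_2$ is the output dimension, the expected squared Hilbert–Schmidt distance is at most $2NR/N_2\le2nR$. ∎

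### C.5 Each Block Preserves Tameness

In this subsection, $x$ and $y$ are earlier surrogate fields with $(r,\tau)$-tame limits. We assume that $\tau$ is negligible and that the limit of $x$ has norm at most $\mathsf{poly}$.

**Lemma C.9 (Affine maps and residual connections).** *A rounding of cost at most $2\delta$ makes the limit of $y+\alpha Wx+\theta$ $(r,2\tau)$-tame.*

*Proof.* Take exact versions $Y_x+\Xi_x$ and $Y_y+\Xi_y$. Apply Lemma C.8 with $\Pi=0$, and set $M=\alpha(W-W')$. Up to $o(1)$, the output equals
$$Y_1+\Xi_1+(MY_x+\theta)+M\Xi_x,$$
where $Y_1=Y_y+\alpha W'Y_x$ and $\Xi_1=\Xi_y+\alpha W'\Xi_x$.

Since $W'$ is independent of $\mathcal F$, the law of large numbers applies. In the limit, $W'$ preserves the joint kernel of $(Y_x,\Xi_x)$, and its outputs are orthogonal to $Y_y$ and $\Xi_y$. After an $o(1)$ change, $Y_1$ is thus $r$-local and orthogonal to $\Xi_1$, and $\nu(\Xi_1)\le2\tau$.

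With probability at least $1/2$, $\|M\|_{\rm HS}\le\rho$. We may therefore fix a sequence of outcomes, one for each large $N$, along which this bound holds, the $o(1)$ terms vanish, and the output kernel converges to its limit.

Delete the singular values of $M$ below $\delta/(1+\|Y_x\|)$, obtaining $M_1$ of rank at most $\mathsf{poly}$. The field $f=M_1Y_x+\theta$ is $r$-local. Its span has dimension $d\le\operatorname{rank}M_1+n^{k_0+1}=\mathsf{poly}$.

Let $\Pi'$ project onto the orthogonal complement of $\operatorname{span}(Y_1)$ inside $\operatorname{span}(Y_1,f)$. It has rank at most $d$. The field $(Y_1+f)+(I-\Pi')\Xi_1$ is $(r,2\tau)$-tame. By (2), its distance from the output is at most
$$\delta+\rho\tau+2\sqrt d\,\tau+o(1)\le2\delta+o(1).$$
Now apply Lemma C.7. ∎

**Lemma C.10 (Attention).** *Let $x$ be the normalized input of a head. At cost at most $\delta$, its logits can be replaced so that the attention operator $P$ maps every invariant $(r,\tau')$-tame field to a $(3r,\tau')$-tame field.*

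*Proof.* Replace $x$ by its exact version $Y+\Xi$, so that $|x|,|Y|\le1$ pointwise. Apply Lemma C.8 with $\Pi=0$ to the stacked query and key matrices. Write $x=x(u,g)$ and $x'=x(u',g)$. The logit expands as
$$\alpha_Q\alpha_K\langle W_Q'x,W_K'x'\rangle+\langle x,Mx'\rangle+\langle m_1,x\rangle+\langle m_2,x'\rangle+m_0.$$
Every term of $M$ contains a factor $\Delta+\alpha(W-W')$, and the Gaussian matrices have operator norm $O(\sqrt n)$. So with probability at least $1/2-o(1)$, the quantities $\|M\|_{\rm HS},|m_1|,|m_2|$ are at most $\mathsf{poly}$.

The first term tends to zero in probability, because $W_Q'$, $W_K'$ and $\mathcal F$ are independent. By (2), replacing $x$ by $Y$ in the other terms changes them by at most $\mathsf{poly}\cdot\tau$ in $L^2$. The result has edge degree at most $2r$.

Hence the limiting logit $s$ is within $\mathsf{poly}\cdot\tau$ in $L^2$ of its projection $s^\flat$ onto edge degree at most $2r$. Both are invariant, so $\|s-s^\flat\|_\infty\le\delta$ by Lemma C.1(c). We use the logits $s^\flat$.

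By Lemma C.1(c), each $s^\flat(u,u',\cdot)$ depends on at most $2r$ coordinates of $g$. The softmax denominator is an invariant function on $\mathcal I$, so it is constant on each orbit. Each attention weight thus depends on at most $2r$ coordinates of $g$. Also, $P$ commutes with $\mathfrak G$ and so preserves site degree. Hence $P$ maps $r$-local fields to $3r$-local fields.

Since $P$ takes linear combinations of values, it preserves orthogonality. Finally, for any field $\Xi'$ and unit vector $w$, Jensen's inequality gives
$$\mathbb E_O\langle w,P\Xi'\rangle^2\le\mathbb E_{(u,g)\in O}\sum_{u'}P_g(u,u')\langle w,\Xi'(u',g)\rangle^2\le\nu(\Xi')^2.$$
The last step holds because the induced law of $(u',g)$ is invariant, and is therefore a mixture of uniform laws on orbits. ∎

**Lemma C.11 (Activation).** *A rounding of cost at most $2\delta$ makes the limit of $\phi=\sigma(\alpha Wx+\theta)$ tame with parameters $\big(C_kr,\ 2\tau+\mathsf{poly}\cdot Q^{-k/2}\big)$.*

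*Proof.* Replace $x$ by its exact version $Y+\Xi$, which does not change the limit. Regard each random vector as an element of the Hilbert space with inner product $\mathbb E\langle\cdot,\cdot\rangle$. The fourth moments of $\|W\|_{\rm op}$ and $|\theta(\iota)|$ are bounded as $N\to\infty$. So the kernel of $\phi$ in this Hilbert space converges to its limit kernel.

*Step 1: make the noise independent.* Apply Lemma C.8 with $\Pi$ the projection onto $\operatorname{span}(Y)$. The field $f=\alpha WY+\theta$ is $r$-local and is a function of $\mathcal F'=(\mathcal F,W\Pi)$. Put $\phi'=\sigma(f+\alpha W'\Xi)$. Since $\Pi\Xi=0$, inequality (2) gives $\|\phi-\phi'\|\le2\rho\tau\le\delta$.

Write $\phi'=\bar\phi+\phi^\circ$, where $\bar\phi=\mathbb E[\phi'\mid\mathcal F']$. The field $\phi^\circ$ is orthogonal to every $\mathcal F'$-measurable field.

*Step 2: bound the fluctuation.* Condition on $\mathcal F'$. Fix a coordinate $j$, an orbit $O$, and a function $t$ with $\mathbb E_Ot^2=1$. By Cauchy–Schwarz, $\mathbb E_O[t\phi'_j]$ is a $2\tau$-Lipschitz function of the standardized Gaussian entries in row $j$ of $W'$. By the Gaussian Poincaré inequality, its variance is at most $4\tau^2$. Averaging over $j$ and $\mathcal F'$ gives $\nu(\phi^\circ)\le2\tau$.

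*Step 3: bound the long-range part.* Each coordinate of $\alpha W'\Xi(\iota)$ is conditionally a centered Gaussian of variance $\alpha^2|\Xi(\iota)|^2$. This variance is constant on each orbit. So on $O$ we have $\bar\phi_j=\psi_O(f_j)$, where $\psi_O$ is a Gaussian smoothing of $\sigma$ and is 2-Lipschitz.

Apply Lemma C.3 to each coordinate. The part of $\bar\phi$ with site degree at most $k$ and edge degree above $C_kr$ has norm at most $n^{-k}\|f\|\le n^{-k}\,\mathsf{poly}$. We choose $k$ so that this is at most $\delta$, and we delete this part.

*Step 4: move high degrees into the noise.* What remains of $\bar\phi$ is $\phi_{\rm loc}+\phi_{\rm high}$. The first term is $C_kr$-local, and the second has only site degrees above $k$. Both are $\mathcal F'$-measurable, hence orthogonal to $\phi^\circ$.

Symmetrize all these fields. By Lemma C.4, $\phi_{\rm loc}$ and $\phi_{\rm high}$ become orthogonal, and $\nu(\phi_{\rm high})\le\mathsf{poly}\cdot Q^{-k/2}$. So $\phi_{\rm loc}+(\phi_{\rm high}+\phi^\circ)$ is tame with the stated parameters, and it is within $2\delta$ of the symmetrized $\phi$. The limit kernel of $\phi$ is invariant, so symmetrization does not change it. Now apply Lemma C.7. ∎

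### C.6 Proof of Theorem 4.2

*Propagating tameness.* By Lemma C.6, the surrogate embedding is $(1,0)$-tame. Suppose the residual stream enters a layer with an $(r,\tau)$-tame limit. Normalization multiplies it by a constant on each orbit, of size at most $\epsilon_{\rm LN}^{-1/2}$. The result is $(r,O(\tau))$-tame.

Apply Lemma C.9 with $y=0$ to each value map, and then apply Lemma C.10. Concatenating heads averages their kernels, which preserves tameness. Lemma C.9 for $\mathsf{Out}$ then leaves the residual stream $(3r,O(\tau))$-tame. Next normalize, apply Lemma C.11 to $\mathsf{Up}$, and apply Lemma C.9 to $\mathsf{Down}$. Over one layer the parameters change by
$$r\mapsto3C_kr,\qquad\tau\mapsto O(\tau)+\mathsf{poly}\cdot Q^{-k/2}.$$
Every noise level is therefore at most $2^{O(L)}\,\mathsf{poly}\cdot Q^{-k/2}$. Since $L\le\log_2n$ and $Q\ge n^{1/20}$, a choice of $k=O(\lambda)$ makes all of them negligible, as the lemmas require. The final radius is $r=(3C_k)^L=2^{O(\lambda L)}$. For $C$ large, $r<D$.

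*The surrogate is an $\varepsilon$-execution.* Compare a surrogate sublayer with the true sublayer on the same input. The change to normalization has cost zero. The other modifications occur in a bounded number of stages, each of cost $O(\delta)$.

Within the sublayer, these errors grow by a factor of at most $(nB)^{O(1)}$. Indeed, the operator norms and the value vectors are $O(nB)$, $\sigma$ is 2-Lipschitz, and softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. We choose $\delta$ so that the total error is at most $\varepsilon/2$ in the limit, and so that $\delta\le\varepsilon/2$. With probability tending to one, the surrogate is then an $\varepsilon$-execution on every $G_g$.

*The scores.* Take an exact version $Y+\Xi$ of the final residual stream. The function $\langle o_w,Y(u,g)\rangle$ has edge degree at most $r$. The function $\langle o_w,\Xi(u,g)\rangle$ has $L^2$ norm at most $B\tau$, with probability tending to one.

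By Lemma C.1(c), the limiting score is uniformly within $nB\tau\le\delta$ of its projection onto edge degree at most $r$. This projection is invariant, and $r<D$. It therefore takes a single value on all pairs with $u$ at level $0$ and $w$ at level $D$. We use the final permitted perturbation to move all these scores to that value.

Fix any $g$, and take $u=(0,1)$ and $w=(D,g_1\cdots g_D)$. Let $w'$ be any other vertex at level $D$. Then $u$ is connected to $w$ but not to $w'$, while $Z(u,w)=Z(u,w')$. ∎
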